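\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\begin{document}
\title{A Simpler Proof for Observer-Based Periodic Event-Triggered Boundary Control of a Class of Parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the theorem of Rathnayake and Diagne on observer-based periodic event-triggered control (PETC) of a reaction-diffusion PDE with Robin actuation. The theorem assumes a large enough Robin coefficient, suitable trigger parameters, and a sampling period not exceeding an explicit bound. It states that the continuous-time triggering condition is never violated and that the state converges to zero globally and exponentially in $L^2$, for both collocated and anti-collocated sensing. We keep the control law, the range of sampling periods, and the class of initial data. The proof weights the squared input holding error by a function of the time left until the next sample, so that one differentiation gives the triggering condition. It needs neither a matrix exponential nor any theorem on continuous-time event-triggering. Convergence follows by completing a square, under one explicit inequality that the original parameter conditions imply. We also recover the companion theorem on self-triggered control (STC), which concerns collocated sensing and $H^1$ initial data with known bounds.
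\end{abstract}

\section{Introduction}
In event-triggered control (ETC), the input is held constant until a state-dependent test calls for a new value \cite{HJT}. For boundary control of parabolic PDEs, such tests have been built from small-gain estimates \cite{EKK}, from modal decomposition \cite{KFS}, and from backstepping combined with a dynamic trigger in the sense of \cite{Girard}. The observer-based designs \cite{RDEK,RDK} are of the last kind. They have a \textit{minimal dwell-time (MDT)} between events, but they are continuous-time ETC (CETC) designs: the test must be watched at every instant.

\textit{Periodic event-triggered control (PETC)} runs the test only on a time grid \cite{HDT}, and \textit{self-triggered control (STC)} schedules each event at the preceding one \cite{HJT}. Rathnayake and Diagne \cite{RD} turned the designs of \cite{RDEK,RDK} into a PETC, for collocated or anti-collocated sensing, and an STC, for collocated sensing. Their main result, the PETC theorem \cite[Thm.~2]{RD}, rests on three arguments. The first is the MDT of the CETC, which comes from a Riccati inequality for a quotient of trigger variables \cite{RDEK}. The second bounds the triggering function between samples. It introduces a slack function, diagonalizes a forced $2\times2$ system, and determines the sign of the resulting convolution. The third is the CETC convergence theorem, a Lyapunov estimate with three auxiliary Young parameters. The later extension to hyperbolic PDEs \cite{SRD} also passes through the MDT of a CETC, while \cite{RDCK,BBELL} study other triggering rules. We know of no shorter published proof of the PETC theorem.

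This paper replaces the first two arguments by one scalar inequality. The aim is to keep $d^2\le\gamma m$, where $d$ is the input holding error and $m$ is the state of the trigger. We exhibit an explicit weight $\varphi\geq1$ such that
\begin{equation*}
e^{\eta t}\big(\gamma m(t)-\varphi(T-t)\,d^2(t)\big)
\end{equation*}
is nondecreasing on each sampling interval, where $T$ is the next sampling time and $\eta$ is a trigger parameter. The periodic test of \cite{RD} checks exactly whether this quantity starts out nonnegative. An interval that begins with an event needs no separate treatment, so the MDT becomes a consequence instead of a prerequisite. For the third argument, we measure all terms in one norm and complete a square, which removes the auxiliary parameters.

Timer-dependent weights on a sampling error are a known tool for ODEs. We take the idea from Carnevale, Teel, and Ne\v{s}i\'c \cite{CTN}. It has been combined with dynamic triggers in \cite{DBH} and with PETC in \cite{WPNH}, and a related weighting is used with a different trigger for hyperbolic PDEs in \cite{RDGES}. Our observation is that a weight solving a \textit{linear} ODE reproduces both the triggering function and the sampling bound of \cite{RD}. The reduction used for well-posedness, the computation of $\dot d$, and the form of the Lyapunov functional come from \cite{RDEK,RDK}; we carry out all three in full.

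The same lemmas replace the CETC theory in the proof of the STC theorem \cite[Thm.~3]{RD}, which assumes collocated sensing and $H^1$ data with known bounds. The remaining growth estimate follows \cite{RD}, except that we bound the measured error by the maximum principle. This also covers initial data that do not vanish at the Dirichlet end (see Remark~\ref{rmk:compat}). The only results we import are the backstepping transformations that define the gains and the classical solvability of a scalar heat equation. Both are stated in Section~II.

\textit{Notation:} $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(0,1)$, $u[t]=u(\cdot,t)$, and $0\in\mathbb N$. For $v\in H^1(0,1)$, let $N(v)=\big(v^2(1)+\Vert v_x\Vert^2\big)^{1/2}$. Since $v(x)=v(1)-\int_x^1v_x$,
\begin{equation}\label{sup}
\Vert v\Vert^2\le\max_{[0,1]}v^2\le 2N^2(v).
\end{equation}
Statement numbers in \cite{RD,RDEK,RDK} refer to the arXiv versions.

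\section{Preliminaries and Continuous-time Event-triggered Control (CETC)}
Let $\varepsilon,\lambda,q>0$ and $(\theta_1,\theta_2)\in\{(1,0),(0,1)\}$. Between event times $0=t_0<t_1<\cdots$, the plant is
\begin{equation}\label{plant}
u_t=\varepsilon u_{xx}+\lambda u,\qquad
\theta_1u_x(0,t)=-\theta_2u(0,t),\qquad
u_x(1,t)=-qu(1,t)+U_j,
\end{equation}
for $x\in(0,1)$ and $t\in(t_j,t_{j+1})$. If $t_j$ is the last event, we put $t_{j+1}=\infty$. The sensor is at $x=\theta_2$, so it is anti-collocated with the actuator if $\theta_1=1$ and collocated if $\theta_2=1$. With $\tilde u=u-\hat u$ and the measured error $\zeta(t)=\tilde u(\theta_2,t)$, the observer is
\begin{equation}\label{obs}
\begin{gathered}
\hat u_t=\varepsilon\hat u_{xx}+\lambda\hat u+p_1(x)\zeta,\\
\theta_1\hat u_x(0,t)=-\theta_2\hat u(0,t)+\theta_1p_{10}\zeta,\qquad
\hat u_x(1,t)=-q\hat u(1,t)+U_j+\theta_2p_{10}\zeta .
\end{gathered}
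\end{equation}
The input and its holding error are
\begin{equation}\label{input}
U_j=\langle k,\hat u[t_j]\rangle,\qquad d(t)=U_j-\langle k,\hat u[t]\rangle,\qquad t\in[t_j,t_{j+1}).
\end{equation}
We write $\ell=\lambda/\varepsilon$, $r=q-\ell/2$, and $r_0=\min\{r,1\}$.

\begin{ass}\label{ass1}
$q>\ell/2+\theta_1/2$. In particular, $r_0>0$.
\end{ass}

The gains are those of \cite{RDEK,RDK}. Let
\begin{equation*}
f(s)=\sum_{i\ge0}\frac{s^i}{2\cdot4^i\,i!\,(i+1)!},\qquad
K(x,y)=-\ell(\theta_1x+\theta_2y)\,f\big(\ell(x^2-y^2)\big).
\end{equation*}
Then $k(y)=rK(1,y)+K_x(1,y)$ and $p_{10}=(\theta_2-\theta_1)\ell/2$. By parity in $y$, $\theta_1k'(0)=\theta_2k(0)=0$. The gain $p_1$ is continuous. Its formula is needed only when $\theta_2=1$, where
\begin{equation}\label{p1}
p_1(x)=\lambda x\,(qf+2\ell f')\big(\ell(1-x^2)\big).
\end{equation}

The defining property of these gains is the following change of variables; see Propositions 1 and 2 and equations (24), (25) in each of \cite{RDEK,RDK}. There are smooth kernels $Q$ and $L$ such that the Volterra transformations
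\begin{equation}\label{transf}
\tilde w(x,t)=\tilde u(x,t)+\int_{\theta_2x}^{\theta_1x+\theta_2}Q(x,y)\tilde u(y,t)\,dy,\qquad
\hat u(x,t)=\hat w(x,t)+\int_0^xL(x,y)\hat w(y,t)\,dy,
\end{equation}
whose inverses have the same form, turn the equations for $\tilde u$ and $\hat u$ into the equivalent systems
\begin{equation}\label{wt}
\tilde w_t=\varepsilon\tilde w_{xx},\qquad
\theta_1\tilde w_x(0,t)=-\theta_2\tilde w(0,t),\qquad
\tilde w_x(1,t)=-q\tilde w(1,t),
\end{equation}
\begin{equation}\label{wh}
\hat w_t=\varepsilon\hat w_{xx}+g\zeta,\qquad
\theta_1\hat w_x(0,t)=-\theta_2\hat w(0,t)-\tfrac{\theta_1\ell}{2}\zeta,\qquad
\hat w_x(1,t)=-r\hat w(1,t)+d+\tfrac{\theta_2\ell}{2}\zeta .
\end{equation}
Here $g(x)=p_1(x)-\frac{\theta_1\lambda}{2}K(x,0)-\int_0^xK(x,y)p_1(y)dy$. By \eqref{transf}, $\zeta(t)=\tilde w(\theta_2,t)$. We also use a classical result obtained by separation of variables (see \cite[Ch.~4]{KK}).

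\begin{prop}\label{heat}
For constants $c,U\in\mathbb R$ and $v[0]\in L^2(0,1)$, the equation $v_t=\varepsilon v_{xx}+cv$, with the boundary conditions of \eqref{plant} and input $U$, has exactly one solution $v\in C^0(\mathbb R_+;L^2(0,1))\cap C^1((0,\infty)\times[0,1])$ with $v[t]\in C^2([0,1])$ for $t>0$.
\end{prop}

The CETC updates the input as soon as $\Gamma^c(t):=d^2(t)-\gamma m(t)$ becomes positive. Here $m$ is continuous, $m(0)>0$, and between events
\begin{equation}\label{m}
\dot m=-\eta m-\rho d^2+\beta_1\Vert\hat u[t]\Vert^2+\beta_2\hat u^2(1,t)+\beta_3\zeta^2 .
\end{equation}
Throughout, $\gamma,\eta,\rho>0$, $\sigma\in(0,1)$, and
\begin{equation}\label{beta}
\beta_i=\frac{\alpha_i}{\gamma(1-\sigma)},\qquad i=1,2,3,
\end{equation}
where
\begin{equation*}
\alpha_1=4\Vert\varepsilon k''+\varepsilon k(1)k+\lambda k\Vert^2,\qquad
\alpha_2=4\varepsilon^2\big(qk(1)+k'(1)\big)^2,\qquad
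\alpha_3=4\big(\tfrac\lambda2k(\theta_2)+\langle k,p_1\rangle\big)^2 .
\end{equation*}
We further set
\begin{equation}\label{tau}
\rho_1=4\varepsilon^2k^2(1),\qquad a=1+\rho_1+\eta,\qquad
\tau=\frac1a\ln\Big(1+\frac{\sigma a}{(1-\sigma)(a+\gamma\rho)}\Big),
\end{equation}
and $\beta_*=2\beta_1\tilde L^2+2\beta_2+4\beta_2\check L^2$, where $\tilde L=1+\big(\int_0^1\int_0^xL^2(x,y)\,dy\,dx\big)^{1/2}$ and $\check L=\Vert L(1,\cdot)\Vert$.

\begin{ass}[Event-trigger parameter selection]\label{ass2}
$\rho\, r_0^2>\beta_*$.
\end{ass}

\begin{rmk}\label{rmk:param}
Every parameter choice allowed in \cite{RD} satisfies Assumption~\ref{ass2}. Indeed, let $\mu=\min\{r-\theta_1/2,1/2\}\in(0,r_0]$. Assumption 2 of \cite{RD} asks for $B,\kappa_1,\kappa_2,\kappa_3>0$ with
\begin{equation*}
\rho=\frac{\varepsilon\kappa_1B}{2},\qquad
B\Big(\varepsilon\mu-\frac{\varepsilon}{2\kappa_1}-\frac{\lambda(5\theta_1+2\theta_2)}{8\kappa_2}-\frac{\Vert g\Vert^2}{\kappa_3}\Big)>\beta_* .
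\end{equation*}
Dropping the terms in $\kappa_2,\kappa_3$ gives $\beta_*<\rho(2\mu/\kappa_1-1/\kappa_1^2)\le\rho\mu^2\le\rho r_0^2$.
\end{rmk}

We call the closed loop \textit{well-posed} if its events do not accumulate and it has a unique solution $u,\hat u\in C^0(\mathbb R_+;L^2(0,1))\cap C^1(J\times[0,1])$, where $J=\mathbb R_+\setminus\{t_j\}_j$, such that $u[t],\hat u[t]\in C^2([0,1])$ and \eqref{plant}, \eqref{obs} hold for all $t>0$. At an event time, the equations are understood from the left.

\section{Periodic Event-triggered Control (PETC) and Self-triggered Control (STC)}

\subsection{Periodic Event-triggered Control (PETC)}
For a sampling period $0<h\le\tau$, the rule of \cite{RD} is
\begin{equation}\label{petc}
\begin{gathered}
t_{j+1}=\inf\{nh:\ n\in\mathbb N,\ nh>t_j,\ \Gamma^p(nh)>0\},\\
\Gamma^p=\big((a+\gamma\rho)e^{ah}-\gamma\rho\big)d^2-\gamma am,
\end{gathered}
\end{equation}
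where $\Gamma^p$ is evaluated before any update. Both $\Gamma^p$ and $\tau$ are determined by the increasing function
\begin{equation*}
\varphi(s)=\frac{(a+\gamma\rho)e^{as}-\gamma\rho}{a}.
\end{equation*}
Direct substitution gives
\begin{equation}\label{phi}
\varphi'=a\varphi+\gamma\rho,\qquad\varphi(0)=1,\qquad\varphi(\tau)=\frac1{1-\sigma},\qquad
\Gamma^p=a\big(\varphi(h)d^2-\gamma m\big).
\end{equation}
By Remark~\ref{rmk:param}, the next statement contains \cite[Thm.~2]{RD}.

\begin{thme}[Results under PETC]\label{thm:petc}
Let Assumption~\ref{ass1} hold, with either sensor location. Let $\gamma,\eta,\rho>0$, let the $\beta_i$ be given by \eqref{beta}, and let $0<h\le\tau$. For all $u[0],\hat u[0]\in L^2(0,1)$ and $m(0)>0$, the closed loop \eqref{plant}--\eqref{input}, \eqref{m}, \eqref{petc} is well-posed, and:
\begin{enumerate}
\item[R1:] $\Gamma^c(t)\le0$ for all $t\ge0$.
\item[R2:] $m(t)>0$ for all $t\ge0$.
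\item[R3:] If Assumption~\ref{ass2} also holds, then
\begin{equation}\label{decay}
\Vert u[t]\Vert+\Vert\hat u[t]\Vert\le Me^{-b^*t/2}\sqrt{\Vert u[0]\Vert^2+\Vert\hat u[0]\Vert^2+m(0)},\qquad t\ge0,
\end{equation}
with $M,b^*>0$ independent of $h$ and of the initial data.
\end{enumerate}
\end{thme}
\noindent The proof is in Appendix A.

\subsection{Self-triggered Control (STC)}
Here the sensor is collocated, that is, $\theta_2=1$.

\begin{ass}\label{ass3}
$u[0],\hat u[0]\in H^1(0,1)$, and constants $\Psi_1,\Psi_2>0$ with $\Vert u[0]\Vert\le\Psi_1$ and $\Vert u_x[0]\Vert\le\Psi_2$ are known.
\end{ass}

Fix $\sigma^*\in(0,\varepsilon\pi^2/4]$, and let $\varrho=\lambda+\Vert p_1\Vert^2/2$ and $\nu=2\varrho+\eta$. The rule of \cite{RD} is
\begin{equation}\label{stc}
t_{j+1}=t_j+\max\{\tau,T_j\},\qquad
T_j=\frac1\nu\ln\frac{\gamma m(t_j)+\gamma\rho H_j/\nu}{H_j+\gamma\rho H_j/\nu},
\end{equation}
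where
\begin{equation}\label{H}
H_j=2\Vert k\Vert^2\Big(2\Vert\hat u[t_j]\Vert^2+\frac{\varepsilon^2\Vert k\Vert^2}{\lambda\varrho}\Vert\hat u[t_j]\Vert^2+\frac{c_0\Psi_0^2e^{-2\sigma^*t_j}}{\varrho}\Big)>0 .
\end{equation}
The constants are $c_0=\varepsilon^2p_{10}^2/\lambda+1/2=\lambda/4+1/2$ and
\begin{gather*}
\sqrt2\,\Psi_0=\big((M_1+1)\Omega_1+\Omega_2\big)\big(\Psi_1+\Vert\hat u[0]\Vert\big)+\Psi_2+\Vert\hat u_x[0]\Vert,\qquad
M_1=2q+\frac{2\varepsilon q^2}{\varepsilon\pi^2/4+2\varepsilon q-\sigma^*},\\
\Omega_1=1+\Big(\int_0^1\!\!\int_x^1Q^2\,dy\,dx\Big)^{1/2},\qquad
\Omega_2=\max_{x\in[0,1]}|Q(x,x)|+\Big(\int_0^1\!\!\int_x^1Q_x^2\,dy\,dx\Big)^{1/2}.
\end{gather*}

\begin{thme}[Results under STC]\label{thm:stc}
Let $\theta_2=1$ and let Assumptions~\ref{ass1} and \ref{ass3} hold. Let $\gamma,\eta,\rho,m(0)>0$ and let the $\beta_i$ be given by \eqref{beta}. The closed loop \eqref{plant}--\eqref{input}, \eqref{m}, \eqref{stc} is well-posed, and:
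\begin{enumerate}
\item[R1:] $\Gamma^c(t)\le0$ for all $t\ge0$.
\item[R2:] $m(t)>0$ for all $t\ge0$.
\item[R3:] If Assumption~\ref{ass2} also holds, then \eqref{decay} holds with the same $M$ and $b^*$.
\end{enumerate}
\end{thme}
\noindent This contains \cite[Thm.~3]{RD}. The convergence is local in the sense that the data must obey Assumption~\ref{ass3}. The proof is in Appendix B.

\section{Numerical Example}
The control laws are unchanged, so we refer to \cite{RD} for simulations and only evaluate the weight for the PETC example given there. It has $\theta_2=1$, $\varepsilon=0.001$, $\lambda=0.01$, $q=5.1$, $\gamma=\eta=1$, $\sigma=0.9$, $\rho=966.3$, and $h=0.009$. Then $k(1)=-13$ and $a\approx2.0007$, and $\varphi$ rises from $1$ to $10$ in time $\tau\approx0.0092$. Since $\varphi(h)\approx9.79$, the input is updated at a sampling time when $d^2$ exceeds about $m/9.79$. This margin keeps $d^2\le m$ until the next sample.

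\section{Conclusions}
We have proved the PETC and STC theorems of \cite{RD}, under the original hypotheses, without using CETC theory. The periodic triggering function is read off from the value $\varphi(h)$ of one weight, and the sampling bound is the time at which that weight reaches $1/(1-\sigma)$. The proof that $\Gamma^c\le0$ under the PETC uses the PDE only through the scalar relations \eqref{scalar} below. It therefore applies to any well-posed design in which those relations hold.

\section*{Appendix}

\noindent\textbf{A. Proof of Theorem~\ref{thm:petc}}

We first fix an event time $t_j$ and hold $U_j$ for all $t\ge t_j$. Proposition~\ref{heat} gives $u$ and $\tilde w$ uniquely, and \eqref{transf} then gives $\tilde u$ and $\hat u=u-\tilde u$ with the same regularity. Any solution $v$ in Proposition~\ref{heat} satisfies
\begin{equation*}
\tfrac12\tfrac{d}{dt}\Vert v\Vert^2\le c\Vert v\Vert^2-\varepsilon r_0N^2(v)+\varepsilon|U|N(v),
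\end{equation*}
so $N^2(v[t])$ is integrable on bounded time intervals. By \eqref{sup} and \eqref{transf}, so are $\hat u^2(1,t)$ and $\zeta^2$. Hence \eqref{m} defines $m$, continuous for $t\ge t_j$ and $C^1$ for $t>t_j$. We call this the \textit{held solution}; the closed loop follows it until $t_{j+1}$. Under \eqref{petc} we have $t_{j+1}-t_j\ge h$, so joining these pieces proves well-posedness.

\begin{lem}\label{lem:weight}
Consider a held solution, a time $t_*\ge t_j$, and $0<h\le\tau$. If $\varphi(h)d^2(t_*)\le\gamma m(t_*)$, then $\Gamma^c\le0$ on $[t_*,t_*+h]$.
\end{lem}

\begin{proof}
Integrate $\dot d=-\langle k,\hat u_t\rangle$ by parts twice. Using \eqref{obs}, $U_j=d+\langle k,\hat u\rangle$, and $\theta_1k'(0)=\theta_2k(0)=0$, we get
\begin{equation*}
\dot d=-\varepsilon k(1)d-\langle\varepsilon k''+\varepsilon k(1)k+\lambda k,\hat u\rangle
+\varepsilon\big(qk(1)+k'(1)\big)\hat u(1,t)-\big(\tfrac\lambda2k(\theta_2)+\langle k,p_1\rangle\big)\zeta .
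\end{equation*}
By the Cauchy--Schwarz inequality, $(\dot d)^2\le\rho_1d^2+F$, where $F=\alpha_1\Vert\hat u\Vert^2+\alpha_2\hat u^2(1,t)+\alpha_3\zeta^2$. Together with $2d\dot d\le d^2+(\dot d)^2$ and \eqref{m}--\eqref{tau}, this gives
\begin{equation}\label{scalar}
(d^2)'\le(a-\eta)d^2+F,\qquad
\gamma\dot m=-\eta\gamma m-\gamma\rho d^2+\frac{F}{1-\sigma},\qquad F\ge0 .
\end{equation}
Let $W=\gamma m-\varphi d^2$, with $\varphi$ evaluated at $t_*+h-t$. On $[t_*,t_*+h]$ we have $1\le\varphi\le1/(1-\sigma)$ by \eqref{phi}. In the interior of this interval, \eqref{phi} and \eqref{scalar} give
\begin{equation*}
\dot W=\gamma\dot m+(a\varphi+\gamma\rho)d^2-\varphi\,(d^2)'
\ \ge\ -\eta W+\Big(\frac1{1-\sigma}-\varphi\Big)F\ \ge\ -\eta W .
\end{equation*}
Thus the continuous function $e^{\eta t}W$ is nondecreasing. Since $W(t_*)\ge0$, it follows that $d^2\le\varphi d^2\le\gamma m$.
\end{proof}

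\begin{lem}\label{lem:lyap}
Let Assumptions~\ref{ass1} and \ref{ass2} hold. There are $M,b^*>0$ such that \eqref{decay} holds for every solution whose events do not accumulate and for which $m\ge0$, whatever rule generates the events.
\end{lem}

\begin{proof}
Write $\hat N=N(\hat w[t])$ and $\tilde N=N(\tilde w[t])$. By \eqref{sup} and \eqref{transf},
\begin{equation*}
\zeta^2\le2\tilde N^2,\qquad\Vert\hat u\Vert^2\le2\tilde L^2\hat N^2,\qquad\hat u^2(1,t)\le(2+4\check L^2)\hat N^2 .
\end{equation*}
Between events, \eqref{m}, \eqref{wt}, and \eqref{wh} therefore give
\begin{align*}
\dot m&\le-\eta m-\rho d^2+\beta_*\hat N^2+2\beta_3\tilde N^2,\\
\tfrac12\tfrac d{dt}\Vert\tilde w\Vert^2&=-\varepsilon\Vert\tilde w_x\Vert^2-\varepsilon q\tilde w^2(1,t)\le-\varepsilon r_0\tilde N^2,\\
\tfrac12\tfrac d{dt}\Vert\hat w\Vert^2&=-\varepsilon\Vert\hat w_x\Vert^2-\varepsilon r\hat w^2(1,t)+\varepsilon\hat w(1,t)d+\big(\langle g,\hat w\rangle+\tfrac\lambda2\hat w(\theta_2,t)\big)\zeta\\
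&\le-\varepsilon r_0\hat N^2+\varepsilon\hat N|d|+(2\Vert g\Vert+\lambda)\hat N\tilde N .
\end{align*}
Put $\delta=\rho r_0^2-\beta_*>0$ and $c_1=2\rho r_0(2\Vert g\Vert+\lambda)/\varepsilon$. For $V=m+\frac{r_0}{\varepsilon}\big(\rho\Vert\hat w\Vert^2+A\Vert\tilde w\Vert^2\big)$ with $A>0$, the three estimates add up to
\begin{equation*}
\dot V\le-\eta m-\rho\big(|d|-r_0\hat N\big)^2-\delta\hat N^2+c_1\hat N\tilde N-2(Ar_0^2-\beta_3)\tilde N^2 .
\end{equation*}
Choose $A$ so that $2(Ar_0^2-\beta_3)=1+c_1^2/(2\delta)$. Then Young's inequality, \eqref{sup}, and $m\ge0$ give
\begin{equation*}
\dot V\le-\eta m-\tfrac\delta2\hat N^2-\tilde N^2\le-b^*V,\qquad
b^*=\min\Big\{\eta,\frac{\varepsilon\delta}{4\rho r_0},\frac{\varepsilon}{2Ar_0}\Big\}.
\end{equation*}
As $V$ is continuous at the events, $V(t)\le e^{-b^*t}V(0)$. The maps \eqref{transf} and their inverses are bounded on $L^2(0,1)$, so $V$ lies between two fixed positive multiples of $\Vert u\Vert^2+\Vert\hat u\Vert^2+m$. This proves \eqref{decay}.
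\end{proof}

We now finish the proof of Theorem~\ref{thm:petc}. Wherever $\Gamma^c\le0$, equation \eqref{m} gives $\dot m\ge-(\eta+\gamma\rho)m$. Hence
\begin{equation}\label{pos}
m(t_*)>0\ \text{ and }\ \Gamma^c\le0\text{ on }[t_*,T)\quad\Longrightarrow\quad m>0\text{ on }[t_*,T].
\end{equation}
Suppose that $m(nh)>0$, as is the case for $n=0$. If $nh$ is an event time, then $d(nh)=0$. Otherwise $\Gamma^p(nh)\le0$. In both cases $\varphi(h)d^2(nh)\le\gamma m(nh)$, by \eqref{phi}. Lemma~\ref{lem:weight} gives $\Gamma^c\le0$ on $[nh,(n+1)h)$, and \eqref{pos} gives $m>0$ on $[nh,(n+1)h]$. Induction on $n$ proves R1 and R2, and Lemma~\ref{lem:lyap} proves R3. \hfill$\blacksquare$

\begin{rmk}
The CETC results recalled in \cite[Thm.~1]{RD} follow as well. If $m(t_j)>0$, Lemma~\ref{lem:weight} with $t_*=t_j$ and $h=\tau$ shows that the CETC waits at least $\tau$ before its next event. Then \eqref{pos} keeps $m$ positive up to that event, and Lemma~\ref{lem:lyap} applies under Assumption~\ref{ass2}.
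\end{rmk}

\medskip
\noindent\textbf{B. Proof of Theorem~\ref{thm:stc}}

The hypotheses of Theorem~\ref{thm:stc} are in force throughout this part. We bound the measured error first and the holding error second.

\begin{lem}\label{lem:zeta}
For all $t>0$, $\ \zeta^2(t)\le\dfrac{13}{4(1+4q)}\,\Psi_0^2e^{-2\sigma^*t}$.
\end{lem}

\begin{proof}
Let $S=\max|\tilde w[0]|$, $n_0=\Vert\tilde w[0]\Vert$, and $n_1=\Vert\tilde w_x[0]\Vert$. Integrating $(\tilde w^2)_x$ from a minimum point of $\tilde w^2[0]$ gives $S^2\le n_0^2+2n_0n_1$. By \eqref{transf}, $n_0\le\Omega_1\Vert\tilde u[0]\Vert$ and $n_1\le\Vert\tilde u_x[0]\Vert+\Omega_2\Vert\tilde u[0]\Vert$. Since $M_1\ge2q$,
\begin{equation*}
(1+4q)S^2\le\big((1+2q)n_0+n_1\big)^2-(2qn_0-n_1)^2\le2\Psi_0^2 .
\end{equation*}
The solution of $z_t=\varepsilon z_{xx}$, $z(0,t)=z_x(1,t)=0$, $z[0]=1$ is
\begin{equation*}
z(x,t)=\frac4\pi\sum_{i=1,3,5,\dots}\frac1i\,e^{-\varepsilon i^2\pi^2t/4}\sin\frac{i\pi x}{2}.
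\end{equation*}
At $x=1$ the series alternates with decreasing terms, so $z(1,t)\le\frac4\pi e^{-\sigma^*t}$.

We use the maximum principle in the following form. If $v_t=\varepsilon v_{xx}$, $v[0]\ge0$, $v(0,t)=0$, and $v_x(1,t)+q'v(1,t)\ge0$ for some $q'\ge0$, then $v\ge0$. Indeed, multiplying by $\min\{v,0\}$ shows that $\Vert\min\{v,0\}\Vert$ is nonincreasing. With $q'=0$ we obtain $z\ge0$. With $q'=q$ we then obtain $Sz\pm\tilde w\ge0$. Thus $|\zeta(t)|\le\frac4\pi Se^{-\sigma^*t}$, and the claim follows from $32/\pi^2<13/4$.
\end{proof}

\begin{lem}\label{lem:growth}
Along a held solution, $d^2(t)\le H_je^{2\varrho(t-t_j)}$ for all $t\ge t_j$.
\end{lem}

\begin{proof}
Let $Y=\Psi_0e^{-\sigma^*t_j}$ and $\Lambda=\frac\lambda2\hat u(1,t)+\langle p_1,\hat u\rangle$. Multiply \eqref{obs} by $\hat u$, and use $\varepsilon q>\lambda/2$ and $\varepsilon U_j\hat u(1,t)\le\frac\lambda4\hat u^2(1,t)+\frac{\varepsilon^2}\lambda U_j^2$. This gives
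\begin{equation*}
\tfrac12\tfrac d{dt}\Vert\hat u\Vert^2\le\lambda\Vert\hat u\Vert^2+\tfrac{\varepsilon^2}{\lambda}U_j^2+R,\qquad
R:=\zeta\Lambda-\tfrac\lambda4\hat u^2(1,t)-\varepsilon\Vert\hat u_x\Vert^2 .
\end{equation*}
We claim that $R\le\frac12\Vert p_1\Vert^2\Vert\hat u\Vert^2+c_0Y^2$. Young's inequality gives this bound with $\zeta^2$ in place of $Y^2$. If $q\ge9/16$, then $\zeta^2\le Y^2$ by Lemma~\ref{lem:zeta}, and the claim follows.

Now let $q<9/16$. Comparing coefficients shows that $0\le8f'(s)\le f(s)\le\frac12e^{s/8}$ for $s\ge0$. As $\ell<2q$, formula \eqref{p1} gives $0\le p_1(x)\le\frac34qe^{q/4}\lambda x\le\frac12\lambda x$. Since $\hat u(0,t)=0$, we have $\max|\hat u[t]|\le\Vert\hat u_x\Vert$, and so $|\Lambda|\le\frac34\lambda\Vert\hat u_x\Vert$. By Young's inequality and Lemma~\ref{lem:zeta},
\begin{equation*}
R\le\frac{9\lambda\ell}{64}\,\zeta^2\le\frac{9\lambda}{64}\cdot\frac{26q}{4(1+4q)}\,Y^2\le\frac{117}{512}\lambda Y^2\le c_0Y^2 ,
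\end{equation*}
which proves the claim in this case too.

Hence $\frac d{dt}\Vert\hat u\Vert^2\le2\varrho\Vert\hat u\Vert^2+2\varepsilon^2U_j^2/\lambda+2c_0Y^2$, and integration gives
\begin{equation*}
\Vert\hat u[t]\Vert^2\le\Big(\Vert\hat u[t_j]\Vert^2+\frac{\varepsilon^2U_j^2}{\lambda\varrho}+\frac{c_0Y^2}{\varrho}\Big)e^{2\varrho(t-t_j)} .
\end{equation*}
The lemma follows from $|U_j|\le\Vert k\Vert\Vert\hat u[t_j]\Vert$ and $d^2\le2\Vert k\Vert^2\big(\Vert\hat u[t_j]\Vert^2+\Vert\hat u[t]\Vert^2\big)$.
\end{proof}

We now finish the proof of Theorem~\ref{thm:stc}. Suppose that $m(t_j)>0$, so that $T_j$ is defined, and consider the held solution at time $t=t_j+s$. Since $d(t_j)=0$, Lemma~\ref{lem:weight} gives $\Gamma^c\le0$ for $0\le s\le\tau$. By Lemma~\ref{lem:growth} and \eqref{m}, $\frac d{ds}(e^{\eta s}m)\ge-\rho H_je^{\nu s}$. Integrating, and using Lemma~\ref{lem:growth} again,
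\begin{equation*}
e^{\eta s}\,\Gamma^c(t_j+s)\le\Big(H_j+\frac{\gamma\rho H_j}{\nu}\Big)e^{\nu s}-\Big(\gamma m(t_j)+\frac{\gamma\rho H_j}\nu\Big).
\end{equation*}
The right side is nonpositive for $s\le T_j$. Thus $\Gamma^c\le0$ on $[t_j,t_{j+1})$, and $m>0$ on $[t_j,t_{j+1}]$ by \eqref{pos}. Since $t_{j+1}-t_j\ge\tau$, induction on $j$ proves well-posedness, R1, and R2. Lemma~\ref{lem:lyap} proves R3. \hfill$\blacksquare$

\begin{rmk}\label{rmk:compat}
In \cite{RD}, $\zeta$ is estimated through a bound on $\Vert\tilde w_x[t]\Vert$ that is uniform as $t\downarrow0$. Such a bound makes $\tilde w[t]$ converge weakly in $H^1(0,1)$ to $\tilde w[0]$, and so forces $\tilde w(0,0)=0$. Assumption~\ref{ass3} does not impose this condition. Lemma~\ref{lem:zeta} and the case $q<9/16$ of Lemma~\ref{lem:growth} allow us to prove the theorem for all the data in its statement.
\end{rmk}

\begin{thebibliography}{99}
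\bibitem{BBELL} N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy, ``Observer-based event-triggered control of infinite-dimensional linear systems,'' arXiv:2610.37069, 2026.
\bibitem{CTN} D. Carnevale, A. R. Teel, and D. Ne\v{s}i\'c, ``A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~52, pp.~892--897, 2007.
\bibitem{DBH} V. S. Dolk, D. P. Borgers, and W. P. M. H. Heemels, ``Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal L_p$-gain performance and Zeno-freeness,'' \emph{IEEE Trans. Autom. Control}, vol.~62, pp.~34--49, 2017.
\bibitem{EKK} N. Espitia, I. Karafyllis, and M. Krstic, ``Event-triggered boundary control of constant-parameter reaction-diffusion PDEs: A small-gain approach,'' \emph{Automatica}, vol.~128, 2021; arXiv:1909.10472.
\bibitem{Girard} A. Girard, ``Dynamic triggering mechanisms for event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~60, pp.~1992--1997, 2015.
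\bibitem{HDT} W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel, ``Periodic event-triggered control for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp.~847--861, 2013.
\bibitem{HJT} W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada, ``An introduction to event-triggered and self-triggered control,'' in \emph{Proc. 51st IEEE Conf. Decision and Control}, 2012, pp.~3270--3285.
\bibitem{KK} I. Karafyllis and M. Krstic, \emph{Input-to-State Stability for PDEs}. Springer, 2019.
\bibitem{KFS} R. Katz, E. Fridman, and A. Selivanov, ``Boundary delayed observer-controller design for reaction-diffusion systems,'' \emph{IEEE Trans. Autom. Control}, vol.~66, pp.~275--282, 2021.
\bibitem{RD} B. Rathnayake and M. Diagne, ``Observer-based periodic event-triggered and self-triggered boundary control of a class of parabolic PDEs,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~8836--8843, 2024; arXiv:2312.01313.
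\bibitem{RDGES} B. Rathnayake and M. Diagne, ``Global exponential stabilization of $2\times2$ linear hyperbolic PDEs via dynamic event-triggered backstepping control,'' preprint, 2024.
\bibitem{RDCK} B. Rathnayake, M. Diagne, J. Cort\'es, and M. Krstic, ``Performance-barrier event-triggered control of a class of reaction-diffusion PDEs,'' arXiv:2407.08178, 2024.
\bibitem{RDEK} B. Rathnayake, M. Diagne, N. Espitia, and I. Karafyllis, ``Observer-based event-triggered boundary control of a class of reaction-diffusion PDEs,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp.~2905--2917, 2022; arXiv:2009.11936.
\bibitem{RDK} B. Rathnayake, M. Diagne, and I. Karafyllis, ``Sampled-data and event-triggered boundary control of a class of reaction-diffusion PDEs with collocated sensing and actuation,'' \emph{Automatica}, vol.~137, 2022; arXiv:2108.03461.
\bibitem{SRD} E. Somathilake, B. Rathnayake, and M. Diagne, ``Output feedback periodic event-triggered and self-triggered boundary control of coupled $2\times2$ linear hyperbolic PDEs,'' arXiv:2404.02298, 2024.
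\bibitem{WPNH} W. Wang, R. Postoyan, D. Ne\v{s}i\'c, and W. P. M. H. Heemels, ``Periodic event-triggered control for nonlinear networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~65, pp.~620--635, 2020.
\end{thebibliography}

\end{document}
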